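# Optimal rates for the implicit and relaxed Krasnoselskii–Mann process in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** May and Rabaoui proved weak convergence and a residual estimate for a semi-implicit Krasnoselskii–Mann process in Hilbert spaces. We study this process in an arbitrary Banach space, with variable parameters $\lambda_n,t_n\in[0,1]$ such that $\lambda_nt_n<1$. For a nonexpansive mapping with a fixed point or a bounded domain, we bound the residual by an explicit integral of order $(1+\Sigma_n)^{-1/2}$, where
$$\Sigma_n=\sum_{k\le n}\frac{t_k(1-t_k)+\lambda_kt_k^2}{(1-\lambda_kt_k)^2}.$$
This bound is always within a factor 2 of the worst case, and it is asymptotically exact when $\lambda_nt_n\to1$. The condition $\Sigma_n\to\infty$ is necessary and sufficient for weak convergence to a fixed point, for all nonexpansive mappings with fixed points in reflexive Opial spaces. As an application, we find the exact worst-case residual of the proximal point algorithm for m-accretive operators with a zero in Banach spaces, for all step sizes.

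**Keywords:** Banach space, nonexpansive mapping, Krasnoselskii–Mann process, accretive operator

**MSC 2020 classification:** 47H09, 47H06, 47J25

## 1 Introduction and main results

Let $\mathcal X$ be a real Banach space. We work under the following hypotheses, with $\operatorname{dist}(x_0,\emptyset)=\infty$.

**(H1)** $C\subset\mathcal X$ is nonempty, closed and convex.

**(H2)** $T:C\to C$ is nonexpansive and $x_0\in C$.

**(H3)** $D:=\min\{\operatorname{diam}C,\ 2\operatorname{dist}(x_0,\operatorname{Fix}(T))\}<\infty$.

The Krasnoselskii–Mann iteration is $x_n=(1-t_n)x_{n-1}+t_nT(x_{n-1})$, with $t_n\in[0,1]$. Its residual $r_n:=\|x_n-T(x_n)\|$ was estimated by Baillon and Bruck [2] for constant steps, and by Cominetti, Soto and Vaisman in general.

**Theorem 1** ([7]). *Under (H1)–(H3), the Krasnoselskii–Mann iteration satisfies $r_n\le D\big(\pi\sum_{k=1}^nt_k(1-t_k)\big)^{-1/2}$.*

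Bravo and Cominetti [4] showed that the constant is optimal, using recursive optimal transport problems. That method has been extended to general explicit Mann iterations in [3, 9].

This paper concerns the implicit process
$$x_n=(1-t_n)x_{n-1}+t_nT\big((1-\lambda_n)x_{n-1}+\lambda_nx_n\big),\qquad n\ge1.\tag{1.1}$$
The midpoint case $\lambda_n=1/2$ was studied in [1, 14]. Answering a question of Xu [14], May and Rabaoui obtained the following result, in which we have shifted the indices.

**Theorem 2** ([10, Theorem 5]). *Assume (H1) and (H2), with $\mathcal X$ a Hilbert space and $\operatorname{Fix}(T)\neq\emptyset$. Let $\lambda_n=\lambda\in[0,1]$ and $t_n\in[0,1)$, and suppose that*
$$\Gamma_n^\lambda:=\sum_{k=1}^n\frac{t_k(1-t_k)}{(1-\lambda t_k)^2}\to\infty .$$
*Then $\{x_n\}$ converges weakly to a fixed point, $\{r_n\}$ is nonincreasing, $r_n\le\operatorname{dist}(x_0,\operatorname{Fix}(T))/\sqrt{\Gamma_n^\lambda}$, and $r_n=o(1/\sqrt{\Gamma_n^\lambda})$.*

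We extend the residual estimate to every Banach space and replace $\Gamma_n^\lambda$ by a larger quantity, which gives the true worst-case order. The only restriction on the parameters is the following one, under which Banach's fixed point theorem defines $x_n$ uniquely.

**(H4)** $\lambda_n,t_n\in[0,1]$ and $s_n:=\lambda_nt_n<1$ for every $n$.

**Notation 1.** Put
$$a_k=\frac{s_k}{1-s_k},\qquad b_k=\frac{t_k-s_k}{1-s_k}\in[0,1],\qquad \alpha_k=a_k(1+a_k),\qquad \beta_k=b_k(1-b_k),$$
$$\Sigma_n=\sum_{k=1}^n(\alpha_k+\beta_k)=\sum_{k=1}^n\frac{t_k(1-t_k)+\lambda_kt_k^2}{(1-\lambda_kt_k)^2},\qquad m_n=\max_{k\le n}\alpha_k,$$
$$\Pi_n(\rho)=\prod_{k=1}^n\frac{1-\beta_k\rho^2}{1+\alpha_k\rho^2},\qquad U_n=\frac2\pi\int_0^2\sqrt{1-\rho^2/4}\;\Pi_n(\rho)\,d\rho .$$

Recall that $\mathcal X$ has Opial's property [12] if $u_n\rightharpoonup u$ and $v\ne u$ imply $\liminf\|u_n-u\|<\liminf\|u_n-v\|$. Hilbert spaces and the spaces $\ell^p$, $1<p<\infty$, have this property. Our first main result is as follows.

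**Theorem 3.** *Under (H1)–(H4), the residuals of (1.1) are nonincreasing, and the following assertions hold.*

**(a)** *For every $n\ge1$, $r_n\le D\,U_n$. Moreover,*
$$U_n\le\frac{2}{1+\sqrt{1+4\Sigma_n}},\qquad\text{and}\qquad U_n\le\frac1{\sqrt{\pi(\Sigma_n-m_n)}}\quad\text{if }\Sigma_n>m_n.\tag{1.2}$$

**(b)** *Suppose that $\Sigma_n\to\infty$. Then $r_n\to0$. If $T(C)$ is relatively compact, $\{x_n\}$ converges strongly to a fixed point. If $\mathcal X$ is reflexive with Opial's property and $\operatorname{Fix}(T)\ne\emptyset$, it converges weakly to a fixed point.*

**(c)** *If $\mathcal X$ is a Hilbert space and $\operatorname{Fix}(T)\ne\emptyset$, then $r_n\le\operatorname{dist}(x_0,\operatorname{Fix}(T))/\sqrt{\Sigma_n+1/4}$. If in addition $\Sigma_n\to\infty$, then $r_n=o(1/\sqrt{\Sigma_n})$.*

**(d)** *If $\{\Sigma_n\}$ is bounded, there is a rotation of the Euclidean plane for which $\inf_nr_n>0$ whenever $x_0\neq0$.*

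**Remark 1.** Theorem 3 contains Theorem 2, because $\Sigma_n\ge\Gamma_n^\lambda$. For fixed $\lambda>0$, the condition $\Sigma_n\to\infty$ reduces to $\sum t_n=\infty$. Theorem 3 also contains Theorem 1, because $m_n=0$ when $\lambda_k\equiv0$. The bound $r_n\le2D/(1+\sqrt{1+4\Sigma_n})$ is attained for every value of $\Sigma_n$: take $n=1$, $\lambda_1=1$, $C=[0,1]$, $T=0$ and $x_0=1$.

Our second main result measures the accuracy of $U_n$.

**Notation 2.** For given parameters, $R_n$ is the supremum of $r_n$ over all $(\mathcal X,C,T,x_0)$ satisfying (H1), (H2) and $D\le1$. We put $p_k=1+a_k$, $q_k=1-b_k$, and
$$L_n=\frac2\pi\int_0^\infty\prod_{k=1}^n\frac{1+q_k^2\rho^2}{1+p_k^2\rho^2}\,\frac{d\rho}{1+\rho^2},\qquad K(h_1,\dots,h_n)=\frac2\pi\int_0^\infty\frac{d\rho}{\prod_{k=1}^n(1+h_k^2\rho^2)}.$$

**Theorem 4.** *Assume (H4).*

**(a)** *For every $n\geq1$,*
$$\max\Big\{L_n,\ \frac{U_n}2,\ \frac1{2\sqrt{1+4\Sigma_n}}\Big\}\le R_n\le U_n .$$

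**(b)** *If $\lambda_nt_n\to1$, then $R_n\sim U_n$. If moreover $m_n=o(\Sigma_n)$, then $R_n\sim1/\sqrt{\pi\Sigma_n}$.*

**(c)** *If $t_k=1$ and $1/2\le\lambda_k<1$ for all $k\le n$, then*
$$R_n=K\Big(\frac1{1-\lambda_1},\dots,\frac1{1-\lambda_n}\Big).$$

**Remark 2.** For $\lambda=1$ and $t_n=1-n^{-\theta}$ with $\theta>0$, Theorem 2 gives $r_n=o(n^{-(\theta+1)/2})$ in Hilbert spaces. Here $\Sigma_n\sim n^{2\theta+1}/(2\theta+1)$. We therefore obtain $r_n=o(n^{-\theta-1/2})$ in Hilbert spaces, and the exact worst case over all Banach spaces is
$$R_n\sim\sqrt{(2\theta+1)/\pi}\;n^{-\theta-1/2}.$$

**Remark 3.** The proofs use several earlier ideas.

- The product decomposition (2.4) is the implicit counterpart of [7, Proposition 2]. For $\lambda_k\equiv0$, $U_n$ is the ballot probability of [7], whose integral form for constant steps appears in [2, 7].
- The construction of extremal mappings on a cube from Lipschitz potentials comes from [4]. The four-point inequality, credited there to Aygen-Satik, is used for the same purpose in [3, 9].
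- The recursion (3.6) is of Kobayashi's type [8].
- Part (c) of Theorem 3 refines the Fejér argument of [10].

The additional ingredient is a pair of explicit kernels of the form $\mathbb E\operatorname{sgn}(Y-Y')$. One bounds the distances along every orbit, and the other can be realized by an orbit.

Sections 2 and 3 prove Theorems 3 and 4. Section 4 applies them to the proximal point algorithm.

## 2 Proof of the first main result

Put $z_0=x_0$ and, for $n\ge1$,
$$y_n=(1-\lambda_n)x_{n-1}+\lambda_nx_n,\qquad z_n=T(y_n),\qquad v_n=y_n-z_n .$$
Then $y_n=(1-s_n)x_{n-1}+s_nz_n$, and therefore
$$x_{n-1}=y_n+a_nv_n,\qquad x_n=y_n-b_nv_n.\tag{2.1}$$
It follows that
$$(1+a_n)\|v_n\|=\|x_{n-1}-z_n\|\le r_{n-1}+a_n\|v_n\|,\qquad r_n\le(1-b_n)\|v_n\|+\|y_n-x_n\|=\|v_n\|.$$
Hence $r_n\le\|v_n\|\le r_{n-1}$.

For $x^*\in\operatorname{Fix}(T)$ we have $\|y_n-x^*\|\le(1-s_n)\|x_{n-1}-x^*\|+s_n\|y_n-x^*\|$. Thus $\|z_n-x^*\|\le\|y_n-x^*\|\le\|x_{n-1}-x^*\|$, and $\{\|x_n-x^*\|\}$ is nonincreasing. In all cases,
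$$\|z_0-z_n\|\le D.\tag{2.2}$$

Let $e_0,e_1,\dots$ be the unit coordinate vectors. Define probability vectors by $\xi^0=e_0$ and
$$\mu^n=(1-s_n)\xi^{n-1}+s_ne_n,\qquad \xi^n=(1-b_n)\mu^n+b_ne_n=(1-t_n)\xi^{n-1}+t_ne_n.$$
Then $y_n=\sum_k\mu^n_kz_k$ and $x_n=\sum_k\xi^n_kz_k$. We also introduce the probability generating functions $F_0=g_0=1$ and
$$F_n(\zeta)=\prod_{k=1}^n\frac{1-b_k+b_k\zeta}{1+a_k-a_k\zeta},\qquad f_n(\zeta)=\frac{F_{n-1}(\zeta)}{1+a_n-a_n\zeta},\qquad g_n(\zeta)=\zeta f_n(\zeta).$$
Since $(1-s_n)F_{n-1}+s_ng_n=f_n$ and $(1-b_n)f_n+b_ng_n=F_n$, induction gives
$$\sum_k\mu_k^ng_k=f_n,\qquad\sum_k\xi^n_kg_k=F_n.\tag{2.3}$$

If $f$ and $g$ are the generating functions of independent nonnegative integer random variables $Y'$ and $Y$, set
$$B(f,g)=\mathbb E\operatorname{sgn}(Y-Y'),\qquad\text{with }\operatorname{sgn}0=0.$$
The form $B$ is affine in each argument, and
$$B(f,f)=0,\qquad B(\zeta f,\zeta g)=B(f,g),\qquad B(1,\zeta g)=1.$$

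**Lemma 1.** *For $0\le i\le j$, $\|z_i-z_j\|\le D\,B(g_i,g_j)$.*

*Proof.* Write $E_{ij}=\|z_i-z_j\|-D\,B(g_i,g_j)$. We show that $E_{ij}\le0$ by induction on $i+j$. This is clear when $i=j$, and it follows from (2.2) when $i=0$.

Let $1\le i<j$. The recursion for the weights gives a convex combination
$$\mu^j=c\,\mu^i+\sum_{l=i}^jc_le_l,\qquad c_j=s_j.$$
Consequently,
$$y_j-y_i=\sum_{k=0}^i\sum_{l=i}^j\mu^i_kc_l\,(z_l-z_k).\tag{2.4}$$
By (2.3) and the properties of $B$, the same coefficients appear in
$$B(g_i,g_j)=B(f_i,f_j)=\sum_{l=i}^jc_lB(f_i,g_l)=\sum_{k=0}^i\sum_{l=i}^j\mu^i_kc_l\,B(g_k,g_l).$$
Since $\|z_i-z_j\|\le\|y_i-y_j\|$, we obtain $E_{ij}\le\sum_{k,l}\mu^i_kc_lE_{kl}$. Every pair in this sum other than $(i,j)$ satisfies $k\le l$ and $k+l<i+j$. Hence $E_{ij}\le s_is_jE_{ij}$, and $s_is_j<1$ gives $E_{ij}\le0$. ∎

*Proof of Theorem 3.* **(a)** The value of $r_n$ does not depend on step $n+1$, so we may take $\lambda_{n+1}=0$. Then $z_{n+1}=T(x_n)$ and $g_{n+1}=\zeta F_n$. Lemma 1 and (2.3) give
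$$r_n\le\sum_k\xi^n_k\|z_k-z_{n+1}\|\le D\,B(F_n,\zeta F_n).$$
Let $Z$ be the difference of two independent variables with generating function $F_n$. By symmetry and Fourier inversion,
$$B(F_n,\zeta F_n)=\mathbb P(Z=0)+\mathbb P(Z=1)=\frac1\pi\int_0^\pi(1+\cos\phi)\,|F_n(e^{\mathrm i\phi})|^2\,d\phi .\tag{2.5}$$
With $\rho=2\sin(\phi/2)$ we have $|F_n(e^{\mathrm i\phi})|^2=\Pi_n(\rho)$, and this substitution turns (2.5) into $U_n$.

For $\rho\in[0,2]$ we have $0\le1-\beta_k\rho^2\le(1+\beta_k\rho^2)^{-1}$, so $\Pi_n(\rho)\le(1+\Sigma_n\rho^2)^{-1}$. Therefore
$$U_n\le\frac1\pi\int_0^\pi\frac{1+\cos\phi}{1+2\Sigma_n(1-\cos\phi)}\,d\phi=\frac2{1+\sqrt{1+4\Sigma_n}}.$$

Now let $\Sigma_n>m:=m_n$. If $m=0$, then $\Pi_n(\rho)\le e^{-\Sigma_n\rho^2}$, which gives the second bound in (1.2). If $m>0$, we use
$$1+\alpha_k\rho^2\ge(1+m\rho^2)^{\alpha_k/m},\qquad 1-\beta_k\rho^2\le e^{-\beta_k\rho^2}\le(1+m\rho^2)^{-\beta_k/m}.$$
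With $\nu=\Sigma_n/m>1$, these yield
$$U_n\le\frac2\pi\int_0^\infty\frac{d\rho}{(1+m\rho^2)^{\nu}}=\frac{\Gamma(\nu-\frac12)}{\sqrt{\pi m}\,\Gamma(\nu)}\le\frac1{\sqrt{\pi m(\nu-1)}}.$$
The last step is the log-convexity inequality $\Gamma(\nu-\frac12)^2\le\Gamma(\nu)\Gamma(\nu-1)$ for Euler's function.

**(b)** By (a), $r_n\to0$. If $T(C)$ is relatively compact, $\{x_n\}$ then has a strong cluster point $x^*$, which is fixed. Since $\|x_n-x^*\|$ is nonincreasing, $x_n\to x^*$.

In the reflexive Opial case, $\{x_n\}$ is bounded. If $x_{n_k}\rightharpoonup u$, then $u\in C$ and $\|x_{n_k}-T(u)\|\le r_{n_k}+\|x_{n_k}-u\|$, so Opial's property forces $T(u)=u$. If $u\ne u'$ were two weak cluster points, the limits $\lim\|x_n-u\|$ and $\lim\|x_n-u'\|$ would exist, and each would be smaller than the other. So the weak cluster point is unique.

**(c)** Let $x^*\in\operatorname{Fix}(T)$. The inequality $\|z_k-x^*\|\le\|y_k-x^*\|$ means that $2\langle y_k-x^*,v_k\rangle\ge\|v_k\|^2$. By (2.1),
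$$\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2\ge(a_k+b_k+a_k^2-b_k^2)\|v_k\|^2\ge(\alpha_k+\beta_k)r_k^2.$$
Summing, and using $r_k\ge r_n$ and $r_n\le2\|x_n-x^*\|$, we get $(\Sigma_n+\frac14)r_n^2\le\|x_0-x^*\|^2$.

Moreover, $\sum(\alpha_k+\beta_k)r_k^2<\infty$, and for $n>l$,
$$(\Sigma_n-\Sigma_l)r_n^2\le\sum_{k>l}(\alpha_k+\beta_k)r_k^2 .$$
Letting $n\to\infty$ and then $l\to\infty$ gives $\Sigma_nr_n^2\to0$.

**(d)** Let $T$ be multiplication by $e^{\mathrm i\phi}$ on $\mathbb C$. Then (2.1) gives $x_n=F_n(e^{\mathrm i\phi})x_0$, so
$$r_n^2=\rho^2\,\Pi_n(\rho)\,|x_0|^2,\qquad\rho=2\sin(\phi/2).\tag{2.6}$$
Take $\phi=\pi/3$, so that $\rho=1$. Since $\beta_k\le1/4$ and $\sum(\alpha_k+\beta_k)<\infty$, the product $\Pi_n(1)$ has a positive limit. ∎

## 3 Proof of the second main result

We construct a pseudometric on the indices and then realize it by a nonexpansive mapping. Throughout this section, $W$ and $W'$ are standard exponential variables, independent of each other and of all other variables.

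For $p>0$ and $0\le q\le p$, let $\eta(p,q)$ denote a variable that equals $0$ with probability $q/p$ and is otherwise exponential with mean $p$. Its Laplace transform is $(1+qu)/(1+pu)$.

Set $q_0=q_{-1}=0$, and note that $q_k\le1\le p_l$ for all $k,l$. Let $\tau_0=0$ and $\tau_i=\eta_1+\dots+\eta_i$, where the $\eta_k$ are independent with the law of $\eta(p_k,q_{k-1})$. Direct substitution shows that
$$\mathbb Ee^{-u\tau_i}=g_i\Big(\frac1{1+u}\Big).\tag{3.1}$$
Let $\{\tau_i'\}$ be an independent copy of $\{\tau_i\}$, and define
$$d(i,j)=\mathbb E\operatorname{sgn}(\tau_j-\tau_i').$$
The kernel $d$ is antisymmetric, nondecreasing in $j$ and nonincreasing in $i$. Also $d(0,j)=1$ for $j\ge1$.

**Lemma 2.** *For $i,j,N\ge1$,*
$$\sum_k\mu_k^id(k,j)+\sum_l\mu^j_ld(i,l)=2d(i,j),\tag{3.2}$$
$$\sum_k\mu^N_kd(k,N)=\frac2\pi\int_0^\infty\prod_{k=1}^N\frac{1+q_{k-1}^2\rho^2}{1+p_k^2\rho^2}\,d\rho.\tag{3.3}$$

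*Proof.* Let $\omega_i$ have the law $\sum_k\mu^i_k\operatorname{law}(\tau_k)$, and let primes denote independent copies. By (2.3) and (3.1), $\tau_i$ has the law of $\omega_i+W$. The law of $W-W'$ is the equal mixture of the laws of $W$ and $-W$. Hence
$$2d(i,j)=\mathbb E\operatorname{sgn}(\tau_j-\omega_i')+\mathbb E\operatorname{sgn}(\omega_j-\tau_i'),$$
which is (3.2).

The variable $Z=\omega_N-\omega_N'$ is symmetric, so the left side of (3.3) equals
$$\mathbb E\operatorname{sgn}(W+Z)=\mathbb P(|Z|<W)=\mathbb Ee^{-|Z|}=\frac2\pi\int_0^\infty\frac{|\mathbb Ee^{\mathrm i\rho\omega_N}|^2}{1+\rho^2}\,d\rho .$$
The integrand is $|\mathbb Ee^{\mathrm i\rho\tau_N}|^2$, which is the product in (3.3). ∎

**Lemma 3.** *For $0\le k\le i\le l\le j$,*
$$d(k,j)+d(i,l)\le d(k,l)+d(i,j).\tag{3.4}$$
*Consequently, $\delta=|d|$ is a pseudometric bounded by $1$.*

*Proof.* By telescoping, it suffices to prove that for $1\le i<j$,
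$$\Delta:=d(i,j)-d(i-1,j)-d(i,j-1)+d(i-1,j-1)\ge0 .$$
Let $G$ be standard normal and put $S_\varepsilon(x)=\mathbb E\operatorname{sgn}(x+\sqrt\varepsilon\,G)$. This function is smooth with bounded derivatives, and $S_\varepsilon''\le0$ on $[0,\infty)$. Define $\Delta_\varepsilon$ by using $S_\varepsilon$ in place of $\operatorname{sgn}$. By dominated convergence, $\Delta_\varepsilon\to\Delta$ as $\varepsilon\to0$.

For a bounded smooth function $S$ with bounded derivative, integration by parts gives
$$\mathbb ES(x\pm\eta(p,q))-S(x)=\pm(p-q)\,\mathbb ES'(x\pm pW).$$
Applying this to $\eta_j$ and to $\eta'_i$, we obtain
$$\Delta_\varepsilon=-(p_i-q_{i-1})(p_j-q_{j-1})\,\mathbb ES_\varepsilon''(\tilde\tau_j-\tilde\tau_i'),$$
where $\tilde\tau_j=\tau_{j-1}+p_jW$ and $\tilde\tau'_i=\tau'_{i-1}+p_iW'$.

Comparing Laplace transforms, we see that $\tilde\tau_j$ has the law of a sum of independent variables $\eta(p_k,q_{k-2})$, $1\le k\le j$. The same holds for $\tilde\tau_i'$ with $1\le k\le i$. Thus $\tilde\tau_j-\tilde\tau'_i$ has the law of $Y+Z$, where $Y\ge0$ is independent of $Z$ and
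$$\mathbb Ee^{\mathrm i\rho Z}=\prod_{k=1}^i\frac{1+q_{k-2}^2\rho^2}{1+p_k^2\rho^2}=\mathbb Ee^{-\rho^2V}.$$
Here $V\ge0$ is a sum of independent variables $\eta(p_k^2,q_{k-2}^2)$. So $Z$ has the law of $\sqrt{2V}\,G$, with $Y$, $V$, $G$ independent, and
$$\mathbb ES_\varepsilon''(Y+Z)=\mathbb ES''_{\varepsilon+2V}(Y)\le0 .$$
This proves $\Delta_\varepsilon\ge0$, and hence (3.4).

For $k\le i\le j$, the case $l=i$ of (3.4) gives $\delta(k,j)\le\delta(k,i)+\delta(i,j)$. The remaining triangle inequalities follow from the monotonicity of $d$. ∎

**Proposition 1.** *For every $N\ge1$ there are a space $\mathbb R^M$ with the maximum norm, a nonexpansive mapping $T:\mathbb R^M\to[0,1]^M$ and a point $x_0$ with $2\operatorname{dist}(x_0,\operatorname{Fix}(T))\le1$, such that the process (1.1) satisfies*
$$\|y_k-z_N\|\ge\sum_l\mu^k_ld(l,N)\quad(1\le k\le N),\qquad\|z_N-T(z_N)\|\ge\min_{1\le k\le N}\|y_k-z_N\|.\tag{3.5}$$

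*Proof.* Fix $1\le i<j\le N$. For $k\le i$ and $l\le j$ we have
$$\delta(k,l)-d(k,j)\ge d(i,l)-d(i,j).$$
For $l\ge i$ this is (3.4). For $l<i$ it is the inequality $\delta(k,j)\le\delta(k,l)+\delta(l,i)+\delta(i,j)$.

On $\{0,\dots,N\}$, define
$$\psi_{ij}(l)=\min_{0\le k\le i}\big(\delta(k,l)-d(k,j)\big).$$
This function is 1-Lipschitz for $\delta$. It satisfies $\psi_{ij}(k)\le-d(k,j)$ for $k\le i$, and $\psi_{ij}(l)\ge d(i,l)-d(i,j)$ for $l\le j$. By (3.2),
$$\sum_l\mu^j_l\psi_{ij}(l)-\sum_k\mu^i_k\psi_{ij}(k)\ge d(i,j).$$

Let $\mathcal F$ consist of the zero function, the function $\delta(\cdot,N)$, and all the $\psi_{ij}$, each translated to have minimum $0$. These functions take values in $[0,1]$. In $\mathbb R^{\mathcal F}$, define
$$z_k=(\psi(k))_{\psi\in\mathcal F},\qquad y_k=\sum_l\mu^k_lz_l,\qquad x_k=\sum_l\xi^k_lz_l,\qquad\bar x=(\tfrac12,\dots,\tfrac12).$$
The coordinates $\psi_{ij}$ give $\|y_i-y_j\|\ge\delta(i,j)$. The zero coordinate gives $\|y_k-\bar x\|=\|z_k-\bar x\|=\frac12$. Set
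$$T(x)_\psi=\min\Big\{1,\ \tfrac12+\|x-\bar x\|,\ \min_{1\le k\le N}\big(\psi(k)+\|x-y_k\|\big)\Big\}.$$
This mapping is nonexpansive and fixes $\bar x$. It satisfies $T(y_j)=z_j$, because $\psi(j)\le\psi(k)+\delta(j,k)\le\psi(k)+\|y_j-y_k\|$. Hence $x_1,\dots,x_N$ are the iterates of (1.1) from $x_0=z_0$, and $\|x_0-\bar x\|=\frac12$.

The coordinate $\delta(\cdot,N)$ gives the first inequality in (3.5). In the zero coordinate, $z_N$ equals $0$ and $T(z_N)$ equals $\min_k\|z_N-y_k\|$. This gives the second inequality. ∎

*Proof of Theorem 4.* **(a)** The upper bound is Theorem 3(a). We prove the three lower bounds in turn.

Apply Proposition 1 with $N=n+1$ and $\lambda_{n+1}=0$. Then $y_N=x_n$, $z_N=T(x_n)$ and $p_N=1$. By (3.5) and (3.3), this example satisfies $r_n\ge L_n$.

Next, as in [7], let $T$ be the right shift on $\ell^1$ and let $x_0=e_0$, so that $D=2$. By (2.1), $x_n$ is the coefficient sequence $(w_k)$ of $F_n$. Hence $r_n\ge2\max_kw_k$. On the other hand, (2.5) gives $U_n=\sum_kw_k(w_k+w_{k+1})\le2\max_kw_k$. Rescaling yields $R_n\ge U_n/2$.

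Finally, use (2.6) with $|x_0|=\frac12$ and $\rho^2=(2\Sigma_n+\frac14)^{-1}\le4$. Since $\Pi_n(\rho)\ge1-\Sigma_n\rho^2$, we get $4r_n^2\ge\rho^2(1-\Sigma_n\rho^2)\ge(1+4\Sigma_n)^{-1}$.

**(b)** Here $a_k\to\infty$. Given $\varepsilon>0$, choose $k_0$ such that $p_k\le(1+\varepsilon)a_k$ for $k>k_0$. Put
$$\gamma_n(\rho)=\prod_{k_0<k\le n}\frac1{1+a_k^2\rho^2},\qquad w(\rho)=\frac1{1+\rho^2}\prod_{k\le k_0}\frac1{1+p_k^2\rho^2}.$$
Dropping the numerators in $L_n$, rescaling $\rho$, and using that $w$ is decreasing, we obtain
$$L_n\ge\frac{2}{\pi(1+\varepsilon)}\int_0^2w\gamma_n\,d\rho,\qquad\text{while}\qquad U_n\le\frac2\pi\int_0^2\gamma_n\,d\rho .$$
For $0<\rho_0<2$, the monotonicity of $\gamma_n$ gives
$$\frac{\int_{\rho_0}^2\gamma_n\,d\rho}{\int_0^2\gamma_n\,d\rho}\le\frac4{\rho_0}\,\frac{\gamma_n(\rho_0)}{\gamma_n(\rho_0/2)}\longrightarrow0,$$
because the factors of the last quotient tend to $1/4$. As $w$ is continuous and $w(0)=1$, it follows that $\liminf L_n/U_n\ge1/(1+\varepsilon)$. Together with (a), this proves $R_n\sim U_n$.

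If also $m_n=o(\Sigma_n)$, then $\Pi_n(u/\sqrt{\Sigma_n})\to e^{-u^2}$ for every $u\ge0$. Fatou's lemma gives $\liminf\sqrt{\pi\Sigma_n}\,U_n\ge1$, and (1.2) gives the matching upper bound.

**(c)** In this case $x_k=z_k$, $\mu^k=(1-\lambda_k)e_{k-1}+\lambda_ke_k$, $q_k=0$ and $p_k=1/(1-\lambda_k)$. By (3.3),
$$(1-\lambda_n)\,d(n-1,n)=K(p_1,\dots,p_n).$$
For any orbit and $1\le i<j\le n$,
$$y_j-y_i=(1-\lambda_j)(z_{j-1}-z_i)+(1-\lambda_i)(z_j-z_{i-1})+(\lambda_i+\lambda_j-1)(z_j-z_i).$$
All three coefficients are nonnegative, so nonexpansiveness gives
$$(2-\lambda_i-\lambda_j)\|z_j-z_i\|\le(1-\lambda_j)\|z_{j-1}-z_i\|+(1-\lambda_i)\|z_j-z_{i-1}\|.\tag{3.6}$$
By (3.2), $d$ satisfies the same recursion with equality. Induction on $i+j$, starting from (2.2), yields $\|z_i-z_j\|\le D\,d(i,j)$ for $i\le j\le n$. Therefore
$$r_n\le\|v_n\|=(1-\lambda_n)\|z_{n-1}-z_n\|\le D\,K(p_1,\dots,p_n).$$

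Conversely, apply Proposition 1 with $N=n$. Since $d(l,n)\ge d(n-1,n)$ for $l<n$, every $\|y_k-z_n\|$ is at least $(1-\lambda_n)d(n-1,n)$. As $x_n=z_n$, the second inequality in (3.5) gives $r_n\ge K(p_1,\dots,p_n)$. ∎

## 4 Application to the proximal point algorithm

An operator $A\subset\mathcal X\times\mathcal X$ is m-accretive if, for every $h>0$, the resolvent $J_h=(I+hA)^{-1}$ is single-valued, everywhere defined and nonexpansive. Given steps $h_k>0$, the proximal point algorithm is $x_k=J_{h_k}x_{k-1}$. Its residual is the norm of $(x_{n-1}-x_n)/h_n\in Ax_n$.

In Hilbert spaces, Brézis and Lions [5] bounded this residual by $\operatorname{dist}(x_0,A^{-1}0)\,(\sum_{k\le n}h_k^2)^{-1/2}$. Products of resolvents in uniformly convex spaces are studied in [6]. For constant steps in general Banach spaces, asymptotic regularity follows from [13], and an explicit rate from [11]. The next result gives the exact worst case for arbitrary steps.

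**Theorem 5.** *Let $A$ be an m-accretive operator on a Banach space, with $A^{-1}0\neq\emptyset$. Then*
$$\frac{\|x_{n-1}-x_n\|}{h_n}\le2\operatorname{dist}(x_0,A^{-1}0)\,K(h_1,\dots,h_n)\le\frac{2\operatorname{dist}(x_0,A^{-1}0)}{\sqrt{h_1^2+\dots+h_n^2}} .$$
*For every $n\ge1$ and all $h_1,\dots,h_n>0$, the constant $K(h_1,\dots,h_n)$ cannot be reduced, even for Lipschitz operators on finite-dimensional spaces with the maximum norm.*

*Proof.* For $\varepsilon>0$, choose $\lambda_k=1$ and $t_k=h_k/(h_k+\varepsilon)$. Then $a_k=h_k/\varepsilon$ and $b_k=0$.

Let $\{x_k^\varepsilon\}$ be the process (1.1) for $T=J_\varepsilon$, started at $x_0$. We have $\operatorname{Fix}(T)=A^{-1}0$, and (2.1) gives
$$x_k^\varepsilon=\frac{\varepsilon}{h_k+\varepsilon}\,x^\varepsilon_{k-1}+\frac{h_k}{h_k+\varepsilon}\,J_{h_k+\varepsilon}x_{k-1}^\varepsilon .$$
By the resolvent identity, $(h,x)\mapsto J_hx$ is continuous for $h>0$. Hence $x^\varepsilon_k\to x_k$ as $\varepsilon\to0$.

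Since $\alpha_k\ge a_k^2$, we have $U_n\le K(a_1,\dots,a_n)=\varepsilon K(h_1,\dots,h_n)$. Theorem 3(a) now gives
$$\frac{\|x^\varepsilon_{n-1}-x_n^\varepsilon\|}{h_n}=\frac{\|x_n^\varepsilon-T(x_n^\varepsilon)\|}{\varepsilon}\le2\operatorname{dist}(x_0,A^{-1}0)\,K(h_1,\dots,h_n).$$
Letting $\varepsilon\to0$ proves the first inequality. The second follows from $\prod_k(1+h_k^2\rho^2)\ge1+\rho^2\sum_kh_k^2$.

For optimality, take the mapping $T$ on $\mathbb R^M$ that gave $r_n\ge L_n$ in Theorem 4(a), with the same parameters. The operator $A=(I-T)/\varepsilon$ is Lipschitz and m-accretive, and $2\operatorname{dist}(x_0,A^{-1}0)\le1$. By (2.1), its proximal iterates are the iterates of (1.1). Since $q_k=1$ and $n\ge1$,
$$\frac{\|x_{n-1}-x_n\|}{h_n}=\frac{r_n}{\varepsilon}\ge\frac{L_n}\varepsilon\ge\frac{K(p_1,\dots,p_n)}\varepsilon=K(h_1+\varepsilon,\dots,h_n+\varepsilon).$$
The right side tends to $K(h_1,\dots,h_n)$ as $\varepsilon\to0$. ∎

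For a constant step, $K(h,\dots,h)=h^{-1}\binom{2n-2}{n-1}4^{1-n}\sim1/(h\sqrt{\pi n})$.

### 4.1 Comparison of the rates

Table 1 compares the guarantees for three choices of parameters in (1.1).

| Parameters | Theorem 2 (Hilbert) | Theorem 3(c) (Hilbert) | Worst case $R_n$ (Banach) |
|---|---|---|---|
| $\lambda=1$, $t_n=1-n^{-\theta}$, $\theta>0$ | $o(n^{-(\theta+1)/2})$ | $o(n^{-\theta-1/2})$ | $\sim\sqrt{(2\theta+1)/\pi}\;n^{-\theta-1/2}$ |
| $\lambda=\frac12$, $t_n=1-n^{-2}$ | not covered | $o(n^{-1/2})$ | of exact order $n^{-1/2}$ |
| $\lambda=\frac12$, $t_n=1$ | not covered | $o(n^{-1/2})$ | $=\binom{2n-2}{n-1}2^{1-2n}$ |

Table 1: Residual estimates for the process (1.1).

## 5 Conclusion

Under (H4), the quantity $\Sigma_n$ governs the process (1.1). Its divergence is necessary and sufficient for asymptotic regularity for all data satisfying (H1)–(H3), and the worst-case residual over Banach spaces has exact order $(1+\Sigma_n)^{-1/2}$. We determined the worst case asymptotically when $\lambda_nt_n\to1$. We determined it for every $n$ when $t_k=1$ and $\lambda_k\ge1/2$, and also for the proximal point algorithm. For general parameters, our bounds locate it only within a factor 2.

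## References

[1] M. A. Alghamdi, M. A. Alghamdi, N. Shahzad, H. K. Xu, *The implicit midpoint rule for nonexpansive mappings*, Fixed Point Theory Appl. **2014**, Article 96.

[2] J.-B. Baillon, R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, Lecture Notes in Pure and Appl. Math. **178** (1996), 51–81.

[3] M. Bravo, T. Champion, R. Cominetti, *Universal bounds for fixed point iterations via optimal transport metrics*, Appl. Set-Valued Anal. Optim. **4** (2022), 293–310.

[4] M. Bravo, R. Cominetti, *Sharp convergence rates for averaged nonexpansive maps*, Israel J. Math. **227** (2018), 163–188.

[5] H. Brézis, P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

[6] R. E. Bruck, S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math. **3** (1977), 459–470.

[7] R. Cominetti, J. A. Soto, J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.

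[8] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan **27** (1975), 640–665.

[9] J. Lee, S. Woo, E. K. Ryu, *M-duality in fixed-point problems for general normed spaces*, arXiv:2609.08151 (2026).

[10] R. May, M. Rabaoui, *On the convergence of an implicit and relaxed Krasnoselskii-Mann type process for nonexpansive mappings*, Note Mat. **44** (2024), no. 2, 127–142.

[11] A. Nicolae, *Asymptotic behavior of averaged and firmly nonexpansive mappings in geodesic spaces*, Nonlinear Anal. **87** (2013), 102–115.

[12] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[13] S. Reich, I. Shafrir, *The asymptotic behavior of firmly nonexpansive mappings*, Proc. Amer. Math. Soc. **101** (1987), 246–250.

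[14] H. K. Xu, *A note on the implicit midpoint rule for nonexpansive mappings*, Linear Nonlinear Anal. **1** (2015), 113–119.
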